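# The Optimal Sliced Wasserstein Generator Needs Exponentially Large Batches to Cover Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*The sliced Wasserstein generator minimizes the expected squared sliced distance between two batches of $n$ samples. Its optimum is known to approach the data in the sliced distance at a rate that does not depend on the dimension $d$. We show that this guarantee does not extend to total variation or to the Wasserstein distance. Our results concern global minimizers over all distributions, without a discriminator. For $d\ge3$ and any data with a finite second moment, the support of a minimizer has volume at most $O(d^2)$ times that of a ball whose radius is the expected mean width of one data batch. Now let the data be any distribution on $[-1,1]^d$ plus Gaussian noise of a fixed level. Until $n$ is exponential in $d$, a minimizer misses almost all of the data. Its 1-Wasserstein error is $\Omega(1/(\log n\log d))$ for $2\le n\le e^{cd/\log d}$. Error $d^{-2}$ requires $n=e^{\Omega(d)}$, and $n=e^{O(d\log d)}$ suffices. These bounds hold for every such data distribution.*

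## 1. Introduction

Training a generative model requires a loss that can be estimated from small batches. The Wasserstein distance is poorly suited to this, because its empirical estimates converge slowly in high dimension. The sliced Wasserstein distance compares one-dimensional projections instead, and these are easy to estimate.

Deshpande, Zhang and Schwing [7] built a generator on this observation. They also studied the distribution that minimizes their expected batch loss. Their Corollary 1 bounds its sliced error by a constant times the loss between two independent data batches, which decays polynomially in the batch size for bounded data. It is natural to hope for a similar guarantee in a stronger sense, at least for smooth data.

In this paper we show that smoothness does not help. The optimal generator is trained on infinitely many batches, yet the volume of its support is limited by the width of a single batch. For data with coordinates of order one, that width is $O(\sqrt{\log n})$. Gaussian noise of constant size per coordinate fills a ball of radius of order $\sqrt d$. Covering noisy data therefore requires $\log n$ of order $d$.

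A set of small volume can still pass very close to every data point. We therefore also prove a distance bound. For bounded data with Gaussian noise of a fixed level, and $n\le e^{cd/\log d}$, half of the data lies at distance $\Omega(1/(\log n\log d))$ from everything the optimal generator can produce. At the upper end of this range the sliced error is nearly exponentially small in $d$, while the Wasserstein error is still $\Omega(1/d)$.

## 2. Related Work

The sliced distance was introduced by Rabin *et al.* [21]. Its dimension-free statistical rates were established in [16, 18]. Four lines of work are closest to ours.

**Batch Bias:** Bellemare *et al.* [1] showed that sample Wasserstein losses can have the wrong minimizer, and Fatras *et al.* [9] analyzed minibatch transport losses in general. Jang and Noh [12] characterized the bias in one-dimensional location-scale models. For sliced losses, Nadjahi *et al.* [15] proved consistency of minimizers and Le [14] proved convergence of subgradients as the sample sizes grow. To our knowledge, these works give neither a volume bound for the optimal generator nor an exponential lower bound on its batch size.

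**Comparison of Distances:** Bonnotte [3] bounded the Wasserstein distance by a dimension-dependent power of the sliced distance. The best exponents are determined in [4, 19, 23]. Their extremal examples are specially constructed pairs of distributions, and they do not determine what a batch loss selects. For instance, the energy distance is also a weak sliced distance. But it has an unbiased estimator from batches of two samples, whose expectation is minimized exactly at the data.

**Supports of Minimizers:** Vauthier [22] showed that limits of local minimizers of the semi-discrete sliced loss give no mass to sets of finite length, for targets with bounded projected densities. We bound the support from above, for the batch loss. Polyanskiy and Wu [20] found a related logarithmic bound on the support size of the nonparametric maximum likelihood estimator. For interaction energies, Frank and Lieb [10] use the vanishing of a potential's Laplacian on its level sets. We use this idea with derivatives of order up to about $d/2$.

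**Ridge Functions and Polynomials:** Averaging ridge functions over directions gains $(d-1)/2$ derivatives [17]. The weakness of their high frequencies also underlies the depth separation of Eldan and Shamir [8]. Our distance bound uses the slow growth of the derivatives of a polynomial at a Gaussian point, an idea due to Kane [5] and to Kelley and Meka [13]. Lemma 2 is a variant of [13, Lemma 1.6] in which the growth rate is linear in the degree, at the price of a factorial.

## 3. Approach

Throughout, $d\ge3$ and $n\ge2$. The letters $c,C$ denote positive absolute constants, which may change between statements. We write $\sigma$ for the uniform probability measure on the unit sphere, $v_d$ for the volume of the unit ball, and $Z$ for a standard Gaussian vector in $\mathbb R^d$.

Let $\mathbb P^\theta$ be the law of $\theta\cdot X$ for $X\sim\mathbb P$. The sliced distance and the training objective of [7, Eq. (13)] are

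$$\tilde W_2^2(\mathbb P,\mathbb Q)=\int W_2^2(\mathbb P^\theta,\mathbb Q^\theta)\,d\sigma(\theta),\qquad \mathcal L_n(\mathbb Q)=\mathbb E\big[\tilde W_2^2(\hat{\mathbb P},\hat{\mathbb Q})\big].\tag{1}$$

Here $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ are independent empirical measures of $n$ i.i.d. samples each. Using finitely many fresh uniform directions leaves this expectation unchanged.

The data distribution $\mathbb P$ always has a finite second moment. We denote by $\mathbb Q^*$ any minimizer of $\mathcal L_n$ over all distributions on $\mathbb R^d$.

Our bounds depend on the expected mean width of a batch $X_1,\dots,X_n\sim\mathbb P$:

$$w_n=\int R\,d\sigma,\qquad R(\theta)=\mathbb E\big[\max_i\theta\cdot X_i-\min_i\theta\cdot X_i\big].$$

We call $\mathbb P$ *$\tau$-noisy*, for $0<\tau\le1$, if it is the law of $X_0+\tau Z$, where $X_0$ is independent of $Z$ and $|X_0|\le\sqrt d$. Examples are the standard Gaussian and any image distribution on $[-1,1]^d$ with added Gaussian pixel noise.

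Recall that $\int e^{t\theta\cdot x}d\sigma\le e^{t^2|x|^2/2d}$. For $\tau$-noisy data and uniform $\theta$, this gives $\mathbb Ee^{t\theta\cdot X}\le e^{t^2}$. The usual bound on a maximum of sub-Gaussian variables then yields

$$w_n\le4\sqrt{\log n}.\tag{2}$$

In the same way, $w_n\le\sqrt{8\log n}$ for the standard Gaussian and for data in $[-1,1]^d$.

We use optimality only through a first-order condition. A *potential of width $w$* is a function

$$U(x)=\frac{|x|^2}{2d}+A(x)-\int\Phi_\theta(\theta\cdot x)\,d\sigma(\theta)\tag{3}$$

with the following properties. The function $A$ is affine. The functions $\Phi_\theta$ are convex, jointly measurable, uniformly Lipschitz, and zero at the origin. The total masses $M(\theta)$ of the measures $\mu_\theta=\Phi_\theta''$ satisfy $\int M\,d\sigma\le w$ and $\int M^2d\sigma\le4w^2$.

**Claim 1** *A minimizer exists. Every minimizer is supported in the zero set of a potential of width $w_n$.*

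**Proof:** See Appendix A.

### 3.1. Batch width as an upper bound on volume

**Theorem 1** *For every data distribution with a finite second moment and every minimizer $\mathbb Q^*$,*

$$\operatorname{vol}(\operatorname{supp}\mathbb Q^*)\le Cd^2\,v_d\,w_n^d.$$

**Proof:** See Appendix B.

The idea is as follows. Formally, $\Delta U=1-\int\mu_\theta(\theta\cdot x)\,d\sigma$. If each $\mu_\theta$ were averaged over a window longer than $w$, this expression would be positive everywhere. In high dimension, such averaging is well approximated by a differential operator. That operator gives zero almost everywhere on $\{U=0\}$. Up to a null set, the zero set is therefore confined to the region where the approximation fails.

**Corollary 1** *The fraction of the data covered by a minimizer satisfies the following bounds.*

1. *If $\mathbb P$ is $\tau$-noisy, then $\mathbb P(\operatorname{supp}\mathbb Q^*)\le Cd^2\big(16e\log n/(\tau^2d)\big)^{d/2}$.*
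2. *If $\mathbb P$ is supported in $[-1,1]^d$ with density at most $\kappa^d$, then $\mathbb P(\operatorname{supp}\mathbb Q^*)\le Cd^2\big(16\pi e\kappa^2\log n/d\big)^{d/2}$.*
3. *If $\mathbb P$ is standard Gaussian, $\delta>0$ is fixed and $n\le e^{(1/8-\delta)d}$, then $\mathbb P(\operatorname{supp}\mathbb Q^*)\to0$ as $d\to\infty$.*

**Proof:** For the first two statements, multiply Theorem 1 by the density bound and use $v_d\le(2\pi e/d)^{d/2}$. A $\tau$-noisy density is at most $(2\pi\tau^2)^{-d/2}$. For the third, centered balls maximize Gaussian measure among sets of a given volume. The relevant radius is at most $(Cd^2)^{1/d}\sqrt{(1-8\delta)d}$. ∎

The total variation distance is at least $1-\mathbb P(\operatorname{supp}\mathbb Q^*)$. For fixed $\tau$ or $\kappa$, it thus stays near its largest possible value until the batch size is exponential in $d$.

### 3.2. Distance between the data and the generated samples

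**Theorem 2** *Let $\mathbb P$ be $\tau$-noisy, and suppose that $N=\tau^{-2}\log n$ satisfies $N\le cd$. For every minimizer, with probability at least $1/2$ over $X\sim\mathbb P$,*

$$\operatorname{dist}(X,\operatorname{supp}\mathbb Q^*)\ge\max\Big\{\frac{c\,\tau}{N\,d^{CN/d}\log d},\ \frac3{d^2}\Big\}.$$

*In particular, $W_1(\mathbb P,\mathbb Q^*)>d^{-2}$. If also $N\le d/\log d$, then for an absolute constant $c'>0$,*

$$W_1(\mathbb P,\mathbb Q^*)\ge\frac{c'\,\tau^3}{\log n\,\log d}.\tag{4}$$

**Proof:** See Appendix D, which uses two lemmas from Appendix C.

The proof approximates $U$ by a polynomial. The main difficulty is that the approximation must hold at the zero of $U$ nearest to a data point. These zeros can lie in a null set, so an estimate in $L^2(\mathbb P)$ does not suffice. Lemma 1 provides an estimate that survives an arbitrary bounded displacement of the data.

## 4. Tightness of the Bounds

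The following upper bounds use standard arguments. The first is a quantitative form of [7, Corollary 1].

**Claim 2** *Let $\mathbb P$ be $\tau$-noisy.*

1. *Every minimizer satisfies $\tilde W_2(\mathbb P,\mathbb Q^*)\le Cn^{-1/4}$.*
2. *If $n\ge d^{Cd}$, every minimizer satisfies $W_1(\mathbb P,\mathbb Q^*)\le d^{-2}$.*
3. *If $\mathbb P$ is standard Gaussian and $n\ge d^4$, some minimizer satisfies $W_1(\mathbb P,\mathbb Q^*)\le C$.*

**Proof:** See Appendix E.

Theorem 2 and the second statement determine the necessary batch size, for fixed $\tau$, up to a factor $O(\log d)$ in the exponent.

**Corollary 2** *For every $\tau$-noisy distribution and every minimizer, the guarantee $W_1(\mathbb P,\mathbb Q^*)\le d^{-2}$ fails for all $2\le n\le e^{c\tau^2d}$ and holds for all $n\ge e^{Cd\log d}$.*

The error in Eq. (4) is small compared with $\sqrt d$, the scale of the data. The third statement shows that this is unavoidable in a bound that holds for all noisy data. For $\tau=1$ and $n\ge d^4$, Eq. (4) cannot be improved by more than a factor $O(\log n\log d)$.

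Our proof of Theorem 1 bounds the zero set of any potential. In this form it is optimal up to a factor $2+o(1)$ in the radius. Indeed, take $A=0$ and even functions with $\Phi_\theta''=\mathbf 1_{[-w/2,w/2]}$. Then $U$ vanishes on the ball of radius $w/2$. We do not know whether minimizers attain a comparable volume in high dimension.

## 5. Conclusions

We bounded the volume covered by the optimal sliced Wasserstein generator in terms of the mean width of one batch. For bounded data with Gaussian noise of a fixed level, both coverage and Wasserstein accuracy $d^{-2}$ require exponentially large batches. The objective in Eq. (1) already allows unlimited data, projections and model capacity, so increasing these does not remove the obstruction. Our results do not apply to restricted model classes, to debiased losses, or to the discriminator variant of [7, Sec. 3.2].

# Appendix

## A. Optimality condition

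**Claim 1** *A minimizer exists. Every minimizer is supported in the zero set of a potential of width $w_n$.*

**Proof:** We have $\mathcal L_n(\mathbb Q)=\int H\,d\mathbb Q^{\otimes n}$, where

$$H(y_1,\dots,y_n)=\frac1n\int\mathbb E\min_\pi\sum_i(\theta\cdot y_i-\theta\cdot X_{\pi(i)})^2\,d\sigma$$

and $\pi$ ranges over permutations. The function $H$ is symmetric, continuous, nonnegative and of quadratic growth. Hence $\mathcal L_n$ is weakly lower semicontinuous. Moreover, $\mathcal L_n(\mathbb Q)\ge\frac1{2d}\int|y|^2d\mathbb Q-\frac1d\mathbb E|X|^2$. Sublevel sets are therefore tight, and a minimizer exists. Every minimizer has a finite second moment.

Let $Y_2,\dots,Y_n\sim\mathbb Q^*$ be independent of each other and of the data. Put $V(y)=\mathbb EH(y,Y_2,\dots,Y_n)$. Differentiating $\mathcal L_n((1-t)\mathbb Q^*+t\delta_y)$ at $t=0$ gives $V(y)\ge\mathcal L_n(\mathbb Q^*)$. Since $V$ is continuous and $\int V\,d\mathbb Q^*=\mathcal L_n(\mathbb Q^*)$, equality holds on the support.

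Expanding the squares shows that $U=\frac n2(V-\mathcal L_n(\mathbb Q^*))$ has the form of Eq. (3), where, up to its value at zero,

$$\Phi_\theta(t)=\mathbb E\max_\pi\Big[t\,\theta\cdot X_{\pi(1)}+\sum_{i\ge2}(\theta\cdot Y_i)(\theta\cdot X_{\pi(i)})\Big].$$

This function is convex, with slopes between $\mathbb E\min_i\theta\cdot X_i$ and $\mathbb E\max_i\theta\cdot X_i$. Thus $M\le R$.

It remains to bound $\int R^2d\sigma$. The function $R$ extends to a seminorm on $\mathbb R^d$. Hence there is a vector $u$ such that $R$ is $|u|$-Lipschitz and $R(\theta)\ge|u\cdot\theta|$. Integrating gives $w_n\ge|u|\sqrt{2/(\pi d)}$. By the Poincaré inequality on the sphere,

$$\int R^2d\sigma\le w_n^2+\frac{|u|^2}{d-1}\le\Big(1+\frac{3\pi}4\Big)w_n^2\le4w_n^2.\qquad∎$$

## B. Volume of the support

**Fourier Representation:** Fix a potential of width $w>0$. Let $\hat\mu_\theta(\rho)=\int e^{-\mathrm i\rho t}d\mu_\theta(t)$, so that $|\hat\mu_\theta|\le M(\theta)$. For an even, locally bounded function $m$ of polynomial growth, define

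$$F_\rho(x)=\int\hat\mu_\theta(\rho)e^{\mathrm i\rho\theta\cdot x}d\sigma(\theta),\qquad I[m]=\frac1{2\pi}\int_{\mathbb R} m(\rho)F_\rho\,d\rho.$$

The second integral is understood as a tempered distribution. We have $\Delta I[m]=-I[\rho^2m]$, and

$$\|I[m]\|_\infty\le\frac w{2\pi}\|m\|_1,\qquad \|I[m]\|_{L^2(\mathbb R^d)}^2\le\frac{16(2\pi)^{d-2}w^2}{d\,v_d}\int_0^\infty|m(\rho)|^2\rho^{1-d}d\rho.\tag{5}$$

For the second bound, treat the two signs of $\rho$ separately. Substitute $\xi=\rho\theta$, for which $d\xi=d\,v_d|\rho|^{d-1}d\rho\,d\sigma$, and apply Plancherel's theorem.

For $\Lambda>0$, write $\mathbf 1_{\le}$ and $\mathbf 1_{>}$ for the indicators of $|\rho|\le\Lambda$ and $|\rho|>\Lambda$. At every point,

$$U=U_\Lambda+I[\rho^{-2}\mathbf 1_>],\tag{6}$$

where, for some affine $A_\Lambda$,

$$U_\Lambda(x)=\frac{|x|^2}{2d}+A_\Lambda(x)+\frac1{2\pi}\iint_{|\rho|\le\Lambda}\hat\mu_\theta(\rho)\,\frac{e^{\mathrm i\rho\theta\cdot x}-1-\mathrm i\rho\theta\cdot x}{\rho^2}\,d\rho\,d\sigma.\tag{7}$$

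To check this, fix $\theta$ and put $t=\theta\cdot x$. The two $\rho$-integrals converge absolutely. Their sum is continuous in $t$ and has second derivative $-\mu_\theta$, so it differs from $-\Phi_\theta$ by an affine function. Note that $U_\Lambda$ is smooth.

**A Differential Operator:** For odd $k\ge1$ and $a>0$, put

$$D=\sum_{j=0}^{(k-1)/2}\frac{a^{2j}\Delta^{j+1}}{(2j+1)!},\qquad q(\rho)=\sum_{j=0}^{(k-1)/2}\frac{(-1)^j(a\rho)^{2j}}{(2j+1)!},\qquad s(\rho)=\frac{\sin a\rho}{a\rho}.$$

The operator $D$ has order $k+1$. Eqs. (6) and (7), together with Taylor's theorem for the sine, give

$$DU=1-I[q],\qquad DU_\Lambda=1-I[q\mathbf 1_\le],\qquad|q(\rho)-s(\rho)|\le\frac{2|a\rho|^{k-1}}{k!}.\tag{8}$$

Since $s$ is the Fourier transform of the uniform density on $[-a,a]$,

$$I[s](x)=\frac1{2a}\int\mu_\theta([\theta\cdot x-a,\theta\cdot x+a])\,d\sigma\le\frac w{2a}.\tag{9}$$

**Proof of Theorem 1:** If $w_n=0$, then $\mathbb P$ is a point mass and $\mathbb Q^*=\mathbb P$. Otherwise, by Claim 1, it suffices to bound the volume of $S=\{U=0\}$ for a potential of width $w=w_n$.

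Let $k$ be the largest odd integer with $2k<d$, so that $d\le2k+4$. Set

$$a=\frac{(k+3)w}{2k},\qquad \Lambda=\frac{(k!)^{1/k}}a.$$

The Plancherel computation in Eq. (5) shows that $I[\rho^{-2}\mathbf 1_>]\in H^{k+1}(\mathbb R^d)$, because $\int_\Lambda^\infty\rho^{2k-1-d}d\rho<\infty$. Hence $U\in H^{k+1}_{\rm loc}$.

The weak gradient of a function in $W^{1,1}_{\rm loc}$ vanishes almost everywhere on each of its level sets [11, Lemma 7.7]. Applying this repeatedly gives $DU=0$ almost everywhere on $S$. At these points,

$$1=I[s]+I[(q-s)\mathbf 1_\le]+I[(q-s)\mathbf 1_>].$$

The first term is at most $k/(k+3)$ by Eq. (9). By Eqs. (5) and (8), the second is at most

$$\frac{2w}\pi\,\frac{a^{k-1}\Lambda^k}{k\cdot k!}=\frac4{\pi(k+3)}.$$

The third term is therefore at least $1/(k+3)$ almost everywhere on $S$. On the other hand,

$$\int_\Lambda^\infty|q-s|^2\rho^{1-d}d\rho\le\frac{4a^{2k-2}\Lambda^{2k-d}}{(k!)^2(d-2k)}\le\frac{16}{w^2\Lambda^{d}}.$$

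Chebyshev's inequality and Eq. (5) give $\operatorname{vol}(S)\le Cd\,(2\pi/\Lambda)^d/v_d$.

By Stirling's bounds, $\Lambda\ge k/(ea)$ and $v_d^{-2}\le4d\,(d/2\pi e)^d$. Consequently,

$$\operatorname{vol}(S)\le Cd^2v_d\Big(\frac{ad}k\Big)^d\le Cd^2v_d\,w^d\Big(\frac{(k+2)(k+3)}{k^2}\Big)^{d}.$$

The last factor is at most $e^{5d/k}$, which is bounded because $d\le6k$. ∎

## C. Two lemmas on Gaussian space

**Lemma 1** *Consider a potential of width $w$ and an integer $1\le\ell\le d/4$. Let $Y$ be any random vector with $|Y-Z|\le1$. For $\rho\ne0$,*

$$\big(\mathbb E|F_\rho(Y)|^2\big)^{1/2}\le2w\Big[\big(3\sqrt\ell/|\rho|\big)^{\ell/2}+(25/d)^{d/4}\Big].$$

*If $Y=Z$, the second term can be omitted.*

**Proof:** Let $\psi(u)=\int e^{\mathrm iu\theta_1}d\sigma$. We first show that

$$|\psi(u)|\le(2\ell d/u^2)^{\ell/2}.\tag{10}$$

Let $B$ be the norm of the first $2\ell+2\le d$ coordinates of $\theta$. Given $B$, these coordinates are uniform on a sphere. For $u>0$ this gives $\psi(u)=\mathbb E[\ell!\,(2/uB)^\ell J_\ell(uB)]$, where the Bessel function satisfies $|J_\ell|\le1$.

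Write $\chi_r$ for the norm of a standard Gaussian vector in $\mathbb R^r$. Then $\mathbb E\chi_r^{-2\ell}=\prod_{i=1}^\ell(r-2i)^{-1}$ for $r>2\ell$. Also, $\chi_{2\ell+2}$ has the law of $B\chi_d$ with independent factors. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb EB^{-\ell}=\frac{\mathbb E\chi_{2\ell+2}^{-\ell}}{\mathbb E\chi_d^{-\ell}}\le(2^\ell\ell!)^{-1/2}d^{\ell/2}.$$

Eq. (10) follows, since $\ell!\le\ell^\ell$.

Consider the operator $Tb(y)=\int b(\theta)e^{\mathrm i\rho\theta\cdot y}d\sigma$ from $L^2(\sigma)$ to $L^2(\operatorname{law}Y)$. The kernel of $TT^*$ is $\psi(\rho|y-y'|)$. Schur's test gives

$$\|T\|^2\le\sup_y\mathbb E\big|\psi(\rho|y-Y|)\big|.$$

The event $|y-Y|\le2$ implies $|y-Z|\le3$. Its probability is therefore at most $(2\pi)^{-d/2}3^dv_d\le(25/d)^{d/2}$. Outside this event, $|y-Y|\ge\frac23|y-Z|$. If $Y=Z$, this last inequality always holds.

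Among balls of a given radius, the centered one has the largest Gaussian measure. Hence

$$\mathbb E|y-Z|^{-\ell}\le\mathbb E\chi_d^{-\ell}\le(2/d)^{\ell/2}.$$

Together with Eq. (10), this yields $\|T\|^2\le(3\sqrt\ell/|\rho|)^\ell+(25/d)^{d/2}$, without the second term if $Y=Z$. Apply $T$ to $b(\theta)=\hat\mu_\theta(\rho)$, whose norm is at most $2w$. ∎

Below, $\|\nabla^jp\|$ denotes the Euclidean norm of the full tensor of derivatives of order $j$.

**Lemma 2** *There is an absolute constant $C_0\ge1$ with the following property. If $p$ is a real polynomial of degree at most $K$, where $K\ge1$, then with probability at least $9/10$,*

$$\|\nabla^jp(Z)\|\le(C_0K)^j\,j!\,|p(Z)|\qquad\text{for all }j\ge1.$$

**Proof:** We begin with a classical estimate for logarithmic derivatives. A nonzero trigonometric polynomial $g$ of degree at most $K$ satisfies

$$\frac1{2\pi}\int_0^{2\pi}|g'/g|^{1/2}d\varphi\le5\sqrt K.\tag{11}$$

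To see this, write $g(\varphi)$ as $z^{-K}$ times a polynomial in $z=e^{\mathrm i\varphi}$ with at most $2K$ roots $z_\nu$. Then $g'/(\mathrm ig)=-K+\sum_\nu z/(z-z_\nu)$. If $|z_\nu|<1$, the summand is the conjugate of $1/(1-\bar z_\nu z)$. Otherwise it equals $1-1/(1-z/z_\nu)$.

Thus $|g'/g|\le K+|h_1(z)|+|h_2(z)|$, where each $h_i$ is a sum of at most $2K$ terms $1/(1-\zeta z)$ with $|\zeta|\le1$. A nonempty sum $h$ of this kind has positive real part in the unit disc, so $|h|^{1/2}\le\sqrt2\operatorname{Re}h^{1/2}$. By the mean value property and Fatou's lemma, the average of $|h|^{1/2}$ on the circle is at most $\sqrt{2h(0)}\le2\sqrt K$. This proves Eq. (11).

Next, let $f$ be a nonzero vector-valued polynomial of degree at most $K$. Take standard Gaussian vectors $G$ and $Z'$, independent of each other and of $Z$. Apply Eq. (11) to $g(\varphi)=G\cdot f(Z\cos\varphi+Z'\sin\varphi)$. The law of $(g(\varphi),g'(\varphi))$ does not depend on $\varphi$, so

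$$\mathbb E\left|\frac{G^\top\nabla f(Z)Z'}{G\cdot f(Z)}\right|^{1/2}\le5\sqrt K.$$

Condition on $Z$. The numerator has second moment $\|\nabla f\|^2$ and fourth moment at most $9\|\nabla f\|^4$. By the Paley–Zygmund inequality, its modulus is at least $\|\nabla f\|/\sqrt2$ with probability at least $1/36$. The modulus of the denominator exceeds $10|f|$ with probability at most $1/100$. Therefore

$$\mathbb E\big(\|\nabla f(Z)\|/|f(Z)|\big)^{1/2}\le C\sqrt K.\tag{12}$$

Finally, put

$$r_i=\max\Big\{1,\frac{\|\nabla^{i+1}p(Z)\|}{K\|\nabla^ip(Z)\|}\Big\},\qquad \Pi_J=\prod_{i=0}^{J-1}r_i,$$

with $r_i=1$ if $\nabla^ip\equiv0$. Eq. (12) and Hölder's inequality give $\mathbb E\,\Pi_J^{1/(2J)}\le C$. By Markov's inequality,

$$\Pr\big[\Pi_J>(b\sqrt J)^J\big]\le Cb^{-1/2}J^{-1/4}.$$

For a large absolute constant $b\ge1$, these probabilities sum to at most $1/10$ over $J=1,2,4,\dots$. Suppose none of these events occurs. Given $j$, choose a power of two with $j\le J<2j$. Then

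$$\Pi_j\le\Pi_J\le(2b^2j)^j\le(2eb^2)^jj!.$$

Since $\|\nabla^jp(Z)\|\le K^j\Pi_j|p(Z)|$ almost surely, we can take $C_0=2eb^2$. ∎

## D. Distance to the support

We first prove the statement for potentials.

**Claim 3** *Let $U$ be a potential of width $w$, with $1\le w^2\le cd$. With probability at least $1/2$,*

$$\operatorname{dist}(Z,\{U=0\})\ge\max\Big\{\frac{c}{w^2d^{Cw^2/d}\log d},\ \frac1{3d^{3/2}}\Big\}.$$

**Proof:** We fix large absolute constants $C_1,C_2$ and then take $c$ sufficiently small. This makes $d\ge1/c$ as large as needed. Let $k$ be the least odd integer with $k\ge C_1w^2$. We may assume that $k\le2C_1w^2$ and $k\le d/560$. Set

$$\lambda=7k\log d,\qquad\ell=\min\{\lceil\lambda\rceil,\lfloor d/4\rfloor\},\qquad\Lambda=3\sqrt\ell\,e^{2\lambda/\ell},\qquad K=\lceil C_2\Lambda^2\rceil.$$

The inequality $e^x\ge x$ gives $\Lambda^2\ge36\lambda$. Considering the two possible values of $\ell$ gives $\Lambda^2\le C\lambda e^{20\lambda/d}$. For large $d$ we therefore have

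$$K\ge36\lambda,\qquad w\Lambda\ge k,\qquad C_0K\le Ck\,d^{140k/d}\log d\le d^{3/2}.\tag{13}$$

Let $\varepsilon=1/(3C_0K)$, and let $E$ be the event $\operatorname{dist}(Z,\{U=0\})\le\varepsilon$. By Eq. (13), it suffices to show that $\Pr[E]\le1/2$.

On $E$, let $Y$ be a measurably chosen zero of $U$ nearest to $Z$. Outside $E$, let $Y=Z$. We use $D,q,s$ from Appendix B with the present $k$ and with $a=w$. Let $p$ be the Taylor polynomial of $U_\Lambda$ of degree $K$ at the origin.

**Step 1: The polynomial approximates $U_\Lambda$.** Let $|x|\le3\sqrt d$ and $0\le2j\le k+1$. Put $r=K+1-2j\ge K/2$. Applying $\Delta^j$ to the Taylor remainder in Eq. (7) leaves an integrand of modulus at most

$$M(\theta)\,|\rho|^{2j-2}\,|\rho\,\theta\cdot x|^r/r!.$$

We have $\int\theta_1^{2r}d\sigma\le(2r/d)^r$. The Cauchy–Schwarz inequality gives

$$|\Delta^j(U_\Lambda-p)(x)|\le w\Lambda^K\frac{(3\sqrt{2r})^r}{r!}\le w\Lambda^{2j}\Big(\frac{12\Lambda}{\sqrt r}\Big)^r.$$

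Choose $C_2$ so that $12\Lambda/\sqrt r\le e^{-4}$. Since $w,\Lambda\le d$, we obtain

$$|\Delta^j(U_\Lambda-p)(x)|\le d^{3k}e^{-2K}\le d^{-7k}.\tag{14}$$

In particular, $|D(U_\Lambda-p)(x)|\le2w^kd^{-7k}\le1/8$.

**Step 2: $DU_\Lambda(Z)$ is usually large.** Put $m=q\mathbf 1_\le-s$. By Eqs. (8) and (9), $DU_\Lambda\ge\frac12-I[m]$.

The bound $|m(\rho)|\le2|w\rho|^{k-1}/k!$ holds for all $\rho$. For $|\rho|\le\Lambda$ it is Eq. (8). For $|\rho|>\Lambda$ it follows from $|s(\rho)|\le1/|w\rho|$ and $w\Lambda\ge k$.

Apply Lemma 1 at $Z$ with the integer $2k+2\le d/4$, and recall that $|F_\rho|\le w$. Minkowski's inequality gives

$$\big(\mathbb E|I[m](Z)|^2\big)^{1/2}\le\frac{2w}\pi\int_0^\infty\frac{2(w\rho)^{k-1}}{k!}\min\Big\{1,\Big(\frac{6\sqrt k}\rho\Big)^{k+1}\Big\}d\rho\le\frac8\pi\Big(\frac{6ew}{\sqrt k}\Big)^k.$$

The same estimate shows that truncations of the $\rho$-integral converge in Gaussian $L^2$. Their limit agrees with the distribution $I[m]$, which justifies the computation.

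Choose $C_1$ so that the right side is at most $1/80$. Then, with probability at least $0.99$,

$$DU_\Lambda(Z)\ge3/8.\tag{15}$$

**Step 3: High frequencies are small at $Y$.** We have $(3\sqrt\ell/\Lambda)^{\ell/2}=e^{-\lambda}=d^{-7k}$ and $(25/d)^{d/4}\le d^{-d/8}\le d^{-7k}$. Eq. (6), Lemma 1 and Minkowski's inequality give

$$\big(\mathbb E|(U-U_\Lambda)(Y)|^2\big)^{1/2}\le2w\,d^{-7k}.$$

Thus, with probability at least $0.99$,

$$|(U-U_\Lambda)(Y)|\le20w\,d^{-7k}.\tag{16}$$

**Step 4: A nearby zero is impossible.** With probability at least $1-0.02-0.1-0.25>1/2$, the following hold together: Eq. (15), Eq. (16), the conclusion of Lemma 2 for $p$, and $|Z|\le2\sqrt d$. We show that they exclude $E$.

Eq. (15) and Step 1 give $Dp(Z)\ge1/4$.

Suppose that $E$ occurs. Then $U(Y)=0$, so Eqs. (14) and (16) give $|p(Y)|\le(20w+1)d^{-7k}\le d^{1-7k}$. Expanding $p$ around $Z$ and using Lemma 2,

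$$|p(Y)-p(Z)|\le|p(Z)|\sum_{j\ge1}(C_0K\varepsilon)^j=\tfrac12|p(Z)|.$$

Hence $|p(Z)|\le2d^{1-7k}$.

The Cauchy–Schwarz inequality gives $|\Delta^jp|\le d^{j/2}\|\nabla^{2j}p\|$. Using Lemma 2 again, with $w^2\le d$ and $C_0K\le d^{3/2}$,

$$|Dp(Z)|\le|p(Z)|\sum_{j=1}^{(k+1)/2}2j\,w^{2j-2}d^{j/2}(C_0K)^{2j}\le d^{5k}|p(Z)|\le\frac2d<\frac14.$$

This is a contradiction. ∎

**Proof of Theorem 2:** Let $U$ be given by Claim 1, and condition on $X_0=x_0$. The function $z\mapsto\tau^{-2}U(x_0+\tau z)$ has the form of Eq. (3), with profiles

$$t\mapsto\tau^{-2}\big[\Phi_\theta(\theta\cdot x_0+\tau t)-\Phi_\theta(\theta\cdot x_0)\big].$$

Their second derivatives have masses $M(\theta)/\tau$. By Eq. (2), this is a potential of width $w=4\sqrt N\ge1$.

Apply Claim 3, multiply distances by $\tau$, and average over $x_0$. For small $c$, the hypothesis $\tau^{-2}\log n\le cd$ implies $\tau\ge9/\sqrt d$. Thus $\tau/(3d^{3/2})\ge3/d^2$, and the distance bound follows.

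The Wasserstein bounds follow from $W_1(\mathbb P,\mathbb Q^*)\ge\mathbb E\operatorname{dist}(X,\operatorname{supp}\mathbb Q^*)$. For Eq. (4), note that $d^{CN/d}\le e^C$ when $N\le d/\log d$. ∎

## E. Upper bounds for the generated distribution

**Proof of Claim 2:** Write $\eta=\tilde W_2(\mathbb P,\mathbb Q^*)$, and let $X\sim\mathbb P$ and $Y\sim\mathbb Q^*$.

**Statement 1.** Joint convexity of $W_2^2$, optimality and the triangle inequality give

$$\eta^2\le\mathcal L_n(\mathbb Q^*)\le\mathcal L_n(\mathbb P)\le4\,\mathbb E\tilde W_2^2(\hat{\mathbb P},\mathbb P).$$

On the line, distributions with cumulative functions $F,G$ satisfy $W_2^2\le4\int|t|\,|F(t)-G(t)|\,dt$; see [2]. This follows by applying $(x-y)^2\le2\big|x|x|-y|y|\big|$ to the monotone coupling.

An empirical cumulative function has mean absolute error at most $\sqrt{F(1-F)/n}$. For uniform $\theta$ we have $\Pr[|\theta\cdot X|\ge t]\le2e^{-t^2/4}$. Jensen's inequality in $\theta$ now gives

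$$\eta^2\le Cn^{-1/2}\int|t|e^{-t^2/8}dt\le Cn^{-1/2}.$$

**Statement 2.** We use smoothing, as in [3, 6]. By Statement 1 we may assume $\eta\le1$. The triangle inequality with the point mass at zero gives

$$\Big|\sqrt{\mathbb E|Y|^2/d}-\sqrt{\mathbb E|X|^2/d}\Big|\le\eta.\tag{17}$$

Let $f,g$ be the densities of $\mathbb P,\mathbb Q^*$ after convolution with $\mathcal N(0,\delta^2I)$, where $\delta=d^{-6}$. By Eq. (17), their second moments sum to at most $8d$.

The characteristic functions of $\mathbb P$ and $\mathbb Q^*$ differ at $\rho\theta$ by at most $|\rho|\,W_2(\mathbb P^\theta,(\mathbb Q^*)^\theta)$. Fourier inversion gives $\|f-g\|_\infty\le\eta\sqrt d\,\delta^{-d-1}$. Splitting the integral below at $|x|=r=d^8$,

$$W_1(\mathbb P,\mathbb Q^*)\le2\delta\sqrt d+\int|x|\,|f-g|\,dx\le2\delta\sqrt d+\frac{8d}r+r(2r)^d\|f-g\|_\infty\le\frac1{2d^2}+d^{Cd}\eta.$$

Statement 1 completes the argument.

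**Statement 3.** Let $a_1\le\dots\le a_n$ be the expected order statistics of $n$ standard normal variables. For a distribution $\mathbb Q$ with a finite second moment, let $Y^\theta_{(i)}$ be the order statistics of a projected batch. Then

$$\mathcal L_n(\mathbb Q)=1+\frac1d\int|y|^2d\mathbb Q-\frac2n\int\sum_ia_i\,\mathbb EY^\theta_{(i)}\,d\sigma.$$

Let $S_j$ be the sum of the $j$ largest projections. Summation by parts writes $\sum_ia_iY^\theta_{(i)}$ as $a_1S_n$ plus a nonnegative combination of $S_1,\dots,S_{n-1}$. The quantity $\mathbb ES_n$ is linear in $\mathbb Q$, and

$$\mathbb ES_j=\int\big[h_j(\mathbb Q^\theta((t,\infty)))-j\mathbf 1_{t<0}\big]dt,\qquad h_j(u)=\mathbb E\min\{j,\operatorname{Bin}(n,u)\}.$$

The function $h_j$ is concave, because $h_j'(u)=n\Pr[\operatorname{Bin}(n-1,u)<j]$ is nonincreasing. By Jensen's inequality, averaging $\mathbb Q$ over rotations does not increase the loss. Some minimizer is therefore rotation invariant.

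For this minimizer, $\eta\le C/d$ by Statement 1. Eq. (17) gives $\mathbb E|Y|^2=d+O(1)$. Testing the projections against $|t|$ gives

$$\big|\mathbb E|Y|-\mathbb E|X|\big|\le\eta\Big/\int|\theta_1|\,d\sigma\le C/\sqrt d.$$

Since $\operatorname{Var}|X|\le1$, it follows that $\operatorname{Var}|Y|\le C$. Couple $X$ and $Y$ so that they have the same direction. Then $\mathbb E|X-Y|=\mathbb E\big||X|-|Y|\big|\le C$. ∎
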